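# Beyond Return Gaps: Tight Regret Bounds for the States an Optimal Policy Never Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Marinov, Mohri and Zimmert showed that an agent in an episodic MDP need not resolve gaps of size $\epsilon$ in states that are reached only after a mistake of size $c\gg\epsilon$. Over $K$ episodes, their return-gap bound still charges $\log(K)/c$ for each of the $S$ such states. We determine how far this can be improved by algorithms that retain a regret guarantee on every MDP. When the horizon, the number of actions and the number of states reached by the optimal policy are fixed, the optimal regret is of order
$$\frac{\log K+\sqrt{S\log K}}{c}+\Big(\frac{S^2\log K}{c}\Big)^{1/3}+\frac{\epsilon^2S}{c\,\log\big(e+\epsilon^6S/(c^2\log K)\big)}.$$
This rate is sublinear in $S$, but polynomially larger than any asymptotic lower bound suggests. It also grows with the small gaps: raising them from zero to a small constant raises the regret from about $S^{2/3}$ to $S/\log S$.

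## 1 Introduction

Gap-dependent regret bounds try to explain which Markov decision processes (MDPs) are easy for reinforcement learning. In the tabular episodic setting, the first such bounds charged $\log(K)/\mathrm{gap}(s,a)$ to every state-action pair [2]. Dann et al. [1] observed that this is wasteful in states that lie behind a large mistake. They replaced value-function gaps by *return gaps*, which account for the regret incurred on the way to a pair.

Their bound lowers the charge for each such state, but still charges every one of them. Asymptotic lower bounds [1, 6] can be much smaller, even independent of the number of these states. This paper finds the true cost, starting from the following observation.

> *To abandon an action, an agent need not learn the states behind it. It must, however, test that these states hide no better policy, and small gaps make this test harder.*

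Consider the driving example of [1], in which running a red light loses about $c$ and leads to a crash. Suppose there are $S$ possible crash states, drawn from an unknown distribution, and that steering changes the outcome by at most $\epsilon\ll c$ in each. The agent must exclude another explanation of its data: steering matters, the correct direction varies from state to state, and a skilled driver would gain by running the light.

A single visit to a crash state cannot separate the two explanations. Repeated visits can, and they begin to occur long before most states have been seen. But repeats occur mainly in the more likely states. Small effects in likely states can therefore imitate large effects in unlikely ones.

Write $L=\log K$ and
$$\Phi(c,\epsilon)=\frac{L+\sqrt{SL}}{c}+\Big(\frac{S^2L}{c}\Big)^{1/3}+\frac{\epsilon^2S}{c\,\ell(c)},\qquad \ell(c)=\log\Big(e+\frac{\epsilon^6S}{c^2L}\Big).\tag{1}$$

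| Analysis | Regret in the example |
|---|---|
| Value-function gaps [2], if the small gaps equal $\epsilon$ | $O(SL/\epsilon)$ |
| Return gaps [1] | $O(SL/c)$ |
| Asymptotic lower bounds [1, 6] | $\Omega(L/c)$ |
| This paper (worst case over such examples) | $\Theta(\Phi(c,\epsilon))$ |

*Table 1: Leading terms, for a fixed horizon and number of actions.*

We first give an algorithm with regret $O(\Phi)$ on a class of MDPs of any fixed horizon that contains this example. On all other MDPs it keeps the return-gap guarantee, up to an additive term. We then prove our main result, a lower bound of $\Omega(\Phi)$ for every algorithm with a nontrivial worst-case guarantee. The two bounds match in all of $S$, $K$, $c$ and $\epsilon$, including the logarithms. Our methods draw on distribution testing, and Appendix A explains what we take from that literature.

## 2 Problem setting and notation

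We use layered episodic MDPs as in [1], with $H\ge2$ layers and $A\ge2$ actions. The first layer consists of the start state $s_1$, and each later layer has $S\ge2$ states. The layer of $s$ is $\kappa(s)$. Transitions and reward distributions are unknown. Rewards are nonnegative, and from any state the rest of the episode pays at most $1$ in total. Let $\Theta$ be the set of all such MDPs.

An algorithm knows $K$, may randomize, and selects a deterministic Markov policy $\pi_k$ before each episode. Its regret is $\mathfrak R(K)=\sum_{k\le K}(V^*(s_1)-V^{\pi_k}(s_1))$. We write $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. The performance difference identity [19] states that
$$V^{\pi'}(s)-V^{\pi}(s)=\mathbb E_{\pi'}\Big[\sum_{h\ge\kappa(s)}\big(Q^\pi(S_h,A_h)-V^\pi(S_h)\big)\,\Big|\,S_{\kappa(s)}=s\Big].\tag{2}$$
In particular, the expected regret is the expected sum of the gaps of all actions taken.

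A state is *on-path* if some optimal policy reaches it with positive probability, and *off-path* otherwise.

**Definition 2.1.** The class $\mathcal C(m,c,\epsilon)\subset\Theta$ consists of the MDPs in which

1. there are at most $m$ on-path states;
2. in each on-path state, every action but one has gap at least $c$;
3. in each off-path state, every action has gap at most $\epsilon$.

The agent is not told which states are on-path, and a trajectory may leave the on-path states and return to them.

The return gap of $(s,a)$ in [1] is the larger of two quantities. One is $\mathrm{gap}(s,a)$. The other is $1/H$ times the smallest expected sum of gaps up to and including $(s,a)$, given that the pair is visited and this sum is positive. The return gap is zero if that event is impossible. In $\mathcal C(m,c,\epsilon)$ all positive return gaps are at least $c/H$, which gives the second row of Table 1.

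As usual for instance-dependent bounds, we exclude algorithms that simply assume the instance is easy. We use a finite-time counterpart of uniform goodness.

**Definition 2.2.** An algorithm is *admissible* if $\mathbb E_\theta[\mathfrak R(K)]\le K^{3/4}$ for every $\theta\in\Theta$.

For fixed $A$ and $H$, the StrongEuler algorithm analyzed in [1] has worst-case regret $\tilde O(\sqrt{SK}+S^2)$ [2]. It is therefore admissible once $K$ exceeds a constant times $S^5$.

## 3 An upper bound that is sublinear in the number of states

Throughout, let $\eta=1/\big(2A^{2H}(8AH+3m)\big)$.

**Theorem 3.1 (Upper bound).** *Let $c\in(0,1]$, $0\le\epsilon\le\eta c/12$ and $K\ge\max\{3,S/c\}$. For any base algorithm $\mathsf B$, there is an algorithm with inputs $m,c,\epsilon$ such that*

1. *on every MDP in $\mathcal C(m,c,\epsilon)$, its expected regret is at most $C\,\Phi(c,\epsilon)$;*
2. *on every MDP in $\Theta$, its expected regret exceeds that of $\mathsf B$ by at most $C\,\Phi(c,\epsilon)/c$.*

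*The constant $C$ depends only on $A$, $H$ and $m$.*

Take StrongEuler as $\mathsf B$. Since $\Phi/c=O((S+L)/c^2)$, the resulting algorithm is admissible once $K$ exceeds a constant times $(S/c)^5$.

**Comparison with the return-gap bound.** Let $c$ be constant and $K$ polynomial in $S$. The leading term of the return-gap bound is $S\log S$. Theorem 3.1 gives $O(S/\log S)$, and $O(S^{2/3}\log^{1/3}S)$ when $\epsilon=0$. The agent therefore stops exploring after seeing only $o(S)$ of the off-path states.

### 3.1 Certifying a value without learning a policy

For this subsection, allow each state $s$ its own known set $\mathcal A(s)$ of at most $A$ actions. A *rollout from $x$* is the remainder of an episode that starts in $x$ and chooses actions uniformly from these sets.

**Proposition 3.2 (Certification).** *Let $\Delta\in(0,1]$, $0\le\epsilon\le\eta\Delta$ and $K\ge\max\{3,S\}$. There is a procedure $\mathrm{Certify}(x,\Delta)$ that takes $n_\Delta\le C\,\Phi(\Delta,\epsilon)/\Delta$ independent rollouts from $x$, where $C=C(A,H,m)$. It either abstains or returns estimates $\hat Q(a)$ for $a\in\mathcal A(x)$. In every MDP, the following hold with probability at least $1-K^{-4}$.*

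- *Soundness: any returned estimates satisfy $|\hat Q(a)-Q^*(x,a)|\le\Delta$ for all $a$.*
- *Completeness: if at most $m$ states have an action with gap above $\epsilon$, the procedure does not abstain.*

The procedure looks for a simple policy whose advantages are small on average. It estimates a weighted sum of squared advantages by multiplying observations from different visits to the same state. Signed weights of size $e^{O(D)}$ amplify the contribution of rarely visited states by a factor $D$.

With $n$ rollouts, a policy that loses $\Delta$ produces a signal of order at least $\Delta^2n\min\{1,Dn/S\}$. The harmless gaps contribute $O(\epsilon^2n)$, and the noise is $e^{O(D)}(\sqrt{\min\{n,S\}L}+L)$. Choosing $D$ of order $\ell(\Delta)$ balances these quantities and gives (1).

### 3.2 From certificates to regret

Let $\Delta_j=2^{-j}$, and let $J$ be the first index with $\Delta_J\le c/6$. The algorithm maintains active sets $\mathcal A(s)$, which initially contain all actions. A state is *undecided* if $|\mathcal A(s)|>1$. A *phase* is a maximal run of episodes with the same active sets.

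1. In each episode, play a uniformly random policy from $\prod_s\mathcal A(s)$.
2. Within a phase, each undecided state $x$ runs $\mathrm{Certify}(x,\Delta_j)$ for $j=0,\dots,J$ in turn. The rollouts are the remainders of the episodes that visit $x$, and each call uses fresh ones.
3. When a call returns estimates, remove from $\mathcal A(x)$ every $a$ with $\hat Q(a)<\max_{a'}\hat Q(a')-3\Delta_j$. Any removal starts a new phase, in which all states begin again at $j=0$.
4. Once more than $N_{\max}=m^2A\sum_{j\le J}n_{\Delta_j}$ episodes have visited an undecided state, run $\mathsf B$ from scratch for the remaining episodes.

The proofs of Theorem 3.1 and Proposition 3.2 are in Appendix C.

## 4 A matching lower bound

**Theorem 4.1 (Main result).** *There are absolute constants $c_0,c_1,K_0>0$ with the following property. Let $0\le\epsilon\le c\le c_0$ with $c>0$, and let $m\ge H$ and $K\ge K_0(S/c)^5$. For every admissible algorithm there is a $\theta\in\mathcal C(m,c,\epsilon)$ with*
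$$\mathbb E_\theta[\mathfrak R(K)]\ge c_1\,\Phi(c,\epsilon).$$

As $K\to\infty$, the ratio $\Phi/\log K$ tends to $1/c$. Asymptotic arguments therefore cannot detect the terms of (1) that depend on $S$. Yet these terms dominate until $K$ is exponential in $S$.

We describe the construction here and give the proofs in Appendix B.

### 4.1 Reduction to a testing problem

A *type* is a pair $(\lambda,u)$ with $\lambda>0$ and $|u|\le\lambda$. Let $N=S-1$. Types $(\lambda_i,u_i)_{i\le N}$ define a *crash MDP* as follows.

- Action 1 moves along a safe path $s_1,s_2,\dots,s_H$ and pays $\frac12+2c$ in $s_H$.
- Every other action in $s_1$ *crashes*. It moves to the $i$-th of the other $N$ states of layer 2 with probability $\lambda_i/\sum_j\lambda_j$.
- In crash state $i$, action 1 pays a Bernoulli reward with mean $\frac12+\frac{u_i}{2\lambda_i}$, and the other actions pay $\frac12$.
- All remaining rewards are zero. All remaining transitions are uniform over the next layer's states outside the safe path.

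The optimal value of crashing is $\frac12+\sum_i\max\{u_i,0\}/(2\sum_i\lambda_i)$.

Call the MDP *benign* if $|u_i|\le\epsilon\lambda_i$ for all $i$. Crashing then has a gap between $3c/2$ and $2c$, and the MDP lies in $\mathcal C(H,c,\epsilon)$. Call it *confusing* if $\sum_i\max\{u_i,0\}\ge6c\sum_i\lambda_i$. The safe action in $s_1$ then has gap at least $c$.

Suppose that action 1 is sampled $\mathrm{Poi}(\lambda)$ times in a state of type $(\lambda,u)$. The rewards, coded as signs, form the word $\omega\in\{\pm1\}^j$ with probability
$$f_\omega(\lambda,u)=\frac{e^{-\lambda}}{j!}\prod_{l=1}^j\frac{\lambda+\omega_lu}{2}.$$
For a prior $\mu$ on types, let $F_\mu(\omega)=\int f_\omega\,d\mu$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, let $0<n_0\le K/2$, and draw the $N$ types independently from $\mu_0$ or from $\mu_1$. Given the types, let $T\sim\mathrm{Poi}(\sum_i\lambda_i)$. Suppose that*

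1. *under $\mu_0$, the MDP is always benign and $\mathbb P(T\ge n_0)\ge3/4$;*
2. *under $\mu_1$, the MDP is confusing with probability at least $1-2/K$;*
3. *$N\cdot\mathrm{KL}(F_{\mu_0}\|F_{\mu_1})\le L/80$.*

*Then every admissible algorithm has expected regret at least $cn_0/4$ on some benign MDP.*

### 4.2 Hiding large gaps behind small ones

To make an MDP confusing, we split states of type $(p,0)$ into the types $(p,\pm\beta p)$, where $\beta$ is a large multiple of $c$. This changes the prior by a multiple of the signed measure
$$\rho=\tfrac12\delta_{(p,\beta p)}+\tfrac12\delta_{(p,-\beta p)}-\delta_{(p,0)}.$$
The key step is to imitate this change with benign types whose total visitation rate is only $O(p)$.

**Lemma 4.3.** *Let $0<\epsilon\le\beta\le1$, let $D\ge2$ be an integer, and set $p=\epsilon^2/(300D\beta^2)$. There is a finitely supported signed measure $\sigma$ on $\{p\le\lambda\le D/100,\ |u|\le\epsilon\lambda\}$ such that*

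1. *$\int\lambda^iu^k\,d(\rho-\sigma)=0$ whenever $k\le1$ or $i+k\le D$;*
2. *$\int d|\sigma|\le C$ and $\int\lambda\,d|\sigma|\le Cp$, for an absolute constant $C$.*

A consequence is that the transitions and the orders of the return gaps do not determine the order of the regret.

**Corollary 4.4.** *Let $A=H=m=2$, fix $c\le c_0$ and $\epsilon=\eta c/12$, and let $K=S^6$ with $S$ large. Every admissible algorithm has regret $\Omega(S/\log S)$ on some benign crash MDP. Setting all $u_i$ to zero preserves the transitions and changes each return gap by a factor of at most two. A single admissible algorithm has regret $O(S^{2/3}\log^{1/3}S)$ on all MDPs obtained in this way.*

*Proof.* The lower bound follows from the proof of Theorem 4.1, which uses benign crash MDPs. The upper bound is Theorem 3.1 with $\epsilon=0$. In every benign MDP, crashing has return gap in $[3c/2,2c]$, and the pairs at crash states have return gaps in $[3c/4,5c/4]$. The other return gaps do not depend on the $u_i$. ∎

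## 5 Conclusion

The $S\log(K)/c$ that return gaps charge for off-path states can be reduced to $\Phi(c,\epsilon)$ and no further. What remains is the cost of a hypothesis test, and it is sensitive to the small gaps that return gaps were designed to ignore.

Our lower bound has absolute constants. Our upper bound is meant to establish tightness: it takes $m$, $c$ and $\epsilon$ as inputs, and its constant is exponential in $H$. We leave open the optimal dependence on $A$, $H$ and $m$, and the rate when off-path gaps exceed $\eta c/12$.

## References

[1] C. Dann, T. V. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.

[2] M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.

[3] H. Xu, T. Ma, S. S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT, 2021.

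[4] S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. 2025.

[5] H. Zhang, L. Xue, Z. Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

[6] A. Tirinzoni, M. Pirotta, A. Lazaric. A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013, 2021.

[7] K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.

[8] A. Wagenmaker, D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. COLT, 2023.

[9] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.

[10] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing closeness of discrete distributions. J. ACM, 2013.

[11] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

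[12] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.

[13] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[14] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[15] C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? SODA, 2018.

[16] C. L. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.

[17] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

[18] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[19] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

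[20] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. Math. Oper. Res., 2019.

[21] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Related work

**Instance-dependent regret.** The bounds of [2] have been refined in their treatment of optimal actions, variances and the horizon [1, 3, 4, 5]. Asymptotic lower bounds for episodic MDPs appear in [1, 6]. The algorithms of [7, 8] attain the optimal coefficient of $\log K$ under regularity conditions, with lower-order terms that grow at least polynomially in $S$. Theorem 4.1 shows that polynomial terms are necessary even when that coefficient is $O(1/c)$. We know of no earlier regret bound on $\mathcal C(m,c,\epsilon)$ that is sublinear in $S$ for an admissible algorithm. The idea that an optimal value can be cheaper to estimate than an optimal policy appears in [18], for linear contextual bandits.

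**Distribution testing.** For $\epsilon=0$, the quantity $\Phi/c$ is the sample complexity of testing whether two unknown distributions are equal or $c$-far, with error probability $1/K$. That complexity was determined in [12], following [10, 11]. Cases 1 and 2 in Appendix B.3 adapt standard constructions: random signs [9], and heavy elements that mask light ones [10, 11, 12].

Tolerant testing can require $S/\log S$ samples [13, 15]. The closest result is that of Canonne et al. [16], who show that an $\ell_1$ tolerance $\epsilon$ costs $S\max\{\epsilon/c^2,\epsilon^2/c^4\}$ samples, up to a factor $\log S$. A bound on the gaps is instead a pointwise tolerance, relative to each state's unknown probability. It leads to the smaller cost $\epsilon^2S/(c^2\ell(c))$, which we determine up to constants.

Moment matching for Poisson mixtures follows [13, 14], and signed weights on counts are in the spirit of [13, 17]. The change of measure [20] and action elimination [21] are standard.

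## B Proofs for the lower bound

All constants in this appendix are absolute, and $C$ may change from line to line. We use the fact that a Poisson or binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$.

### B.1 Proof of Lemma 4.2

Given the types, generate an infinite i.i.d. list, independent of $T$. Each entry consists of a crash state and a reward of action 1 in that state. Use the $k$-th entry for the algorithm's $k$-th crash. All other randomness in the interaction is independent of the types.

Let $P_0$ and $P_1$ be the laws of the first $T$ entries together with this other randomness, under the two priors. By Poisson splitting, the words of the $N$ crash states are independent with law $F_{\mu_0}$ or $F_{\mu_1}$. Given the words, their interleaving is uniform. Hence $\mathrm{KL}(P_0\|P_1)\le L/80$.

Let $E$ be the event that the algorithm crashes at most $\min\{T,n_0\}$ times. Deciding whether $E$ occurs requires no entry after the first $T$.

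Suppose the expected regret is below $cn_0/4$ on every benign MDP. Each crash there costs at least $c$. Markov's inequality and condition 1 give $P_0(E)\ge1/2$.

In a confusing MDP, the event $E$ forces regret at least $cK/2$. Admissibility, condition 2 and $1/c\le K^{1/5}$ give
$$P_1(E)\le\frac2K+\frac{2K^{-1/4}}{c}\le4K^{-1/20}.$$
By data processing,
$$\mathrm{KL}(P_0\|P_1)\ge P_0(E)\log\frac1{P_1(E)}-\log2\ge\frac L{40}-2\log2.$$
This exceeds $L/80$ when $K_0$ is large, a contradiction. ∎

### B.2 Proof of Lemma 4.3

**Interpolation nodes.** Let $\mathcal N=\{0,2\}\cup\{1^2,2^2,\dots,D^2\}$. Let $q_\xi$, for $\xi\in\mathcal N$, be the Lagrange basis polynomials of these nodes, and put $M_\xi=\max_{z\in\mathbb C,\,|z|\le1}|q_\xi(z)|$. We claim that
$$\sum_{\xi\in\mathcal N}(1+\xi)M_\xi\le C.\tag{3}$$

First, $M_0\le\frac32\prod_{i\ge1}(1+i^{-2})$ and $M_2\le\frac12\prod_{i\ge1}\frac{i^2+1}{|i^2-2|}$. Both products converge, and the first is less than $4$. Next, for $1\le j\le D$ and $|z|\le1$, taking products over $i\in\{1,\dots,D\}\setminus\{j\}$,
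$$\prod_i|z-i^2|\le\frac{4(D!)^2}{j^2},\qquad\prod_i|j^2-i^2|=\frac{(D-j)!\,(D+j)!}{2j^2}\ge\frac{(D!)^2}{2j^2}.$$
The nodes $0$ and $2$ contribute a further factor of at most $3/(j^2|j^2-2|)\le6/j^4$. Thus $M_{j^2}\le48/j^4$, which proves (3).

**The measure.** Put $t=1/(300D)$ and $r=\epsilon/\beta$, so that $p=r^2t\le t$. Introduce coordinates $(x,y)$ by
$$\lambda(x,y)=p+t(x+y),\qquad u(x,y)=\epsilon t(x-y).$$
Points of $\mathcal N^2$ satisfy $|u|\le\epsilon\lambda$ and $p\le\lambda\le3tD^2=D/100$. The atoms of $\rho$ have coordinates $(z,-z)$, $(-z,z)$ and $(0,0)$, where $z=r/2$. Define
$$a_{\xi\zeta}=\tfrac12\big(q_\xi(z)q_\zeta(-z)+q_\xi(-z)q_\zeta(z)\big)-q_\xi(0)q_\zeta(0),$$
$$\sigma=\sum_{\xi,\zeta\in\mathcal N}a_{\xi\zeta}\big(\delta_{(\lambda(\xi,\zeta),\,u(\xi,\zeta))}-\delta_{(\lambda(\xi,\zeta),\,0)}\big).$$

**Moments.** Both $\rho$ and $\sigma$ integrate every function of $\lambda$ alone to zero. Both are invariant under $u\mapsto-u$, since $a_{\xi\zeta}=a_{\zeta\xi}$. This settles $k\le1$.

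For $k\ge2$ and $i+k\le D$, the function $G=\lambda^iu^k$ vanishes at $u=0$ and is a polynomial of degree at most $D$ in $(x,y)$. Interpolation in each coordinate is exact, so
$$\int G\,d\sigma=\sum_{\xi,\zeta}a_{\xi\zeta}G(\xi,\zeta)=\tfrac12G(z,-z)+\tfrac12G(-z,z)-G(0,0)=\int G\,d\rho.$$

**Size.** As a polynomial in $z$, the coefficient $a_{\xi\zeta}$ is even, vanishes at $0$, and is bounded by $2M_\xi M_\zeta$ on the unit disc. The maximum principle applied to $a_{\xi\zeta}/z^2$ gives $|a_{\xi\zeta}|\le2z^2M_\xi M_\zeta$. Since $\lambda(\xi,\zeta)\le t(1+\xi)(1+\zeta)$, inequality (3) yields $\int d|\sigma|\le Cr^2\le C$ and $\int\lambda\,d|\sigma|\le Cr^2t=Cp$. ∎

### B.3 Three pairs of priors

Let $\beta\in(0,1]$ with $\beta\ge\epsilon$. Let $\mu_{\rm h}$ be the law of the "heavy" type $(\lambda,0)$, where $\lambda$ is exponential with mean $1$. We consider three choices of the rate $p$, a mixing weight $q$ and a signed measure $\sigma$.

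- **Case 1:** $p\le1/\beta^2$, $q=0$ and $\sigma=0$.
- **Case 2:** $p\le1$, $q=p$ and $\sigma=0$.
- **Case 3** (for $\epsilon>0$): $p$ and $\sigma$ are as in Lemma 4.3, and $q=p$.

Write $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition. Both parts have the same mass $\|\sigma^+\|\le C$. Define
$$\mu_0=\big(1-\gamma q-\gamma\|\sigma^+\|\big)\delta_{(p,0)}+\gamma q\,\mu_{\rm h}+\gamma\sigma^+,\qquad\mu_1=\mu_0+\gamma(\rho-\sigma).$$
Here $\gamma>0$ is an absolute constant, small enough that $\gamma(2+\|\sigma^+\|)\le1/2$ in all cases.

Then $\mu_0$ and $\mu_1$ are probability measures, and both dominate $\frac12\delta_{(p,0)}+\gamma q\mu_{\rm h}$. The prior $\mu_0$ is supported on $\{|u|\le\epsilon\lambda\}$. The prior $\mu_1$ gives mass at least $\gamma/2$ to $(p,\beta p)$, and satisfies $\int\lambda\,d\mu_1\le C_2p$ for an absolute $C_2\ge1$.

**Lemma B.1.** *In the three cases, $\mathrm{KL}(F_{\mu_0}\|F_{\mu_1})$ is at most $Cp^2\beta^4$, $Cp^3\beta^4$ and $Cp^3\beta^4e^{-2D}$, respectively.*

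*Proof.* Let $e_\omega=\int f_\omega\,d(\rho-\sigma)$. The KL divergence is at most the $\chi^2$ divergence, which equals $\gamma^2\sum_\omega e_\omega^2/F_{\mu_1}(\omega)$.

In Case 1 we have $F_{\mu_1}(\omega)\ge f_\omega(p,0)/2$. The identity $\sum_\omega f_\omega(p,u)f_\omega(p,u')/f_\omega(p,0)=e^{uu'/p}$ gives
$$\sum_\omega\frac{e_\omega^2}{f_\omega(p,0)}=\cosh(p\beta^2)-1\le p^2\beta^4.$$

In Cases 2 and 3 we use $F_{\mu_1}(\omega)\ge\gamma pF_{\mu_{\rm h}}(\omega)=\gamma p\,4^{-|\omega|}/2$. It follows that
$$\mathrm{KL}(F_{\mu_0}\|F_{\mu_1})\le\frac2p\Big(\sum_\omega2^{|\omega|}|e_\omega|\Big)^2.\tag{4}$$
For $|\omega|=j$, the Taylor coefficients of $f_\omega$ are bounded in absolute value by those of $e^\lambda(\lambda+u)^j/(2^jj!)$. Summing these majorants over all words, with weights $2^{|\omega|}$, gives $e^{3\lambda+2u}$. Therefore
$$\sum_\omega2^{|\omega|}|e_\omega|\le\sum_{i,k\ge0}\frac{3^i2^k}{i!\,k!}\Big|\int\lambda^iu^k\,d(\rho-\sigma)\Big|.\tag{5}$$

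In Case 2, the moments with $k\le1$ vanish and the others are at most $\beta^2p^2$. So (5) is at most $e^5\beta^2p^2$.

In Case 3, put $\Lambda=D/100$. Lemma 4.3 and $\epsilon^2=300D\beta^2p$ give
$$\int u^2\,d(|\rho|+|\sigma|)\le\beta^2p^2+C\epsilon^2\Lambda p\le C\beta^2p^2\Lambda^2.$$
Only moments with $k\ge2$ and $i+k>D$ remain, and each is at most $C\beta^2p^2\Lambda^{i+k}$ in absolute value. So (5) is at most
$$C\beta^2p^2\sum_{l>D}\frac{(5\Lambda)^l}{l!}\le C\beta^2p^2\sum_{l>D}\Big(\frac e{20}\Big)^l\le C\beta^2p^2e^{-D}.$$
Substituting these bounds into (4) completes the proof. ∎

### B.4 Proof of Theorem 4.1

Set $\beta=72C_2c/\gamma$, and choose $c_0$ so that $\beta\le1$. Let $C_3$ be a large constant, fixed below.

**Many states: $S\ge C_3L$.** For a small constant $c_2\le1$ and a large constant $C_4$, let $D=\lceil C_4\ell(c)\rceil$ and
$$p_1=c_2\Big(\frac L{S\beta^4}\Big)^{1/2},\qquad p_2=c_2\Big(\frac L{S\beta^4}\Big)^{1/3},\qquad p_3=\frac{\epsilon^2}{300D\beta^2}.$$
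Let $p$ be the largest of these, and use the corresponding case of Appendix B.3. The requirements of that case hold, because $p_1\beta^2\le1$ and because $p_2\ge p_1$ implies $p_2\le1$.

We apply Lemma 4.2 with $n_0=pN/8$. Note that $n_0\le S/c^2\le K/2$.

*Condition 3.* By Lemma B.1, $N\cdot\mathrm{KL}$ is at most $Cc_2^2L$ in Cases 1 and 2. In Case 3 it is at most $C\epsilon^6Sc^{-2}e^{-2D}\le CLe^{\ell(c)-2D}$. Suitable $c_2$ and $C_4$ make both bounds at most $L/80$.

Next, $pS/L\ge p_1S/L\ge c_2\sqrt{S/L}$, while $D\le C\log(e+S/L)$. We may therefore fix $C_3$ so that
$$pN\ge DL\qquad\text{and}\qquad\gamma N\ge16L.\tag{6}$$

*Condition 1.* Under $\mu_0$, at least $N/4$ states have $\lambda_i=p$, except with probability $e^{-N/16}$. In that event $T\ge n_0$, except with probability $e^{-pN/32}$. By (6), these probabilities sum to at most $1/4$ when $K_0$ is large.

*Condition 2.* Under $\mu_1$, at least $\gamma N/4$ states have type $(p,\beta p)$, except with probability $e^{-\gamma N/16}\le1/K$.

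We also claim that $\sum_i\lambda_i\le3C_2pN$, except with probability $1/K$. In Case 1 the sum equals $pN$. In the other cases $\lambda\le D$ outside the heavy component, and $\int e^{\lambda/D}d\mu_{\rm h}\le1+2/D$. Since $e^x\le1+2x$ on $[0,1]$, we obtain $\int e^{\lambda/D}d\mu_1\le1+2C_2p/D$. Markov's inequality and (6) bound the failure probability by $e^{-C_2pN/D}\le1/K$.

When both events hold,
$$\frac{\sum_i\max\{u_i,0\}}{\sum_i\lambda_i}\ge\frac{\gamma\beta}{12C_2}=6c,$$
so the MDP is confusing.

Lemma 4.2 now gives regret at least $cpN/32$. Up to constants, $cSp_1$, $cSp_2$ and $cSp_3$ are the three terms of (1), because $L\le\sqrt{SL}$.

**Few states: $S<C_3L$.** Here $\Phi\le CL/c$. Take $\mu_0=\delta_{(p,0)}$ and $\mu_1=\delta_{(p,6cp)}$, with $pN=L/(2880c^2)$ and $n_0=pN/2$. The second MDP is confusing, and
$$N\cdot\mathrm{KL}(F_{\mu_0}\|F_{\mu_1})=-\frac{pN}2\log(1-36c^2)\le36c^2pN=\frac L{80}.$$
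For large $K_0$ we also have $n_0\le K/2$ and $\mathbb P(T\ge n_0)\ge3/4$. Lemma 4.2 gives regret $\Omega(L/c)$. ∎

## C Proofs for the upper bound

### C.1 A weighted quadratic statistic

For real $D\ge1$, let $B=e^{2D}$ and define weights
$$g(j)=1-\frac{2(-4D)^j\,j!}{(2j+2)!},\qquad j=0,1,2,\dots$$
Then $g(0)=0$. Since $(2j+1)!\ge4^j(j!)^2$, we have $|g(j)-1|\le D^j/j!\le B2^{-j}$. The power series of $\sin^2x/x^2$ gives
$$\psi(\lambda):=\mathbb E\,g(\mathrm{Poi}(\lambda))=1-e^{-\lambda}\,\frac{\sin^2\sqrt{D\lambda}}{D\lambda}.$$
For $0<x\le1$ we have $1-\sin^2x/x^2\ge x^2/3-2x^4/45\ge x^2/4$. For $x\ge1$ the same expression is at least $1-\sin^21>1/4$. Hence
$$\tfrac14\min\{1,D\lambda\}\le\psi(\lambda)\le1.\tag{7}$$

**Lemma C.1.** *Consider at most $S$ indices $s$, with rates $\lambda_s>0$ such that $\sum_s\lambda_s\le n$. For each $s$, draw two samples of $\mathrm{Poi}(\lambda_s)$ size from a distribution on $[-1,1]$ with mean $d_s$, all independently. Let $U_s$ be the sum of the first sample. Let $W_s=g(N_s)\bar Y_s$, where $N_s$ and $\bar Y_s$ are the size and mean of the second sample, with $\bar Y_s=0$ if it is empty. Put*
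$$\hat Z=\sum_sU_sW_s,\qquad Z=\sum_s\lambda_s\psi(\lambda_s)d_s^2.$$
*There is an absolute constant $C$ such that, for every $\tau\ge1$, with probability at least $1-5e^{-\tau}$,*
$$|\hat Z-Z|\le Z/2+CB^2\big(\sqrt{\min\{n,S\}\,\tau}+\tau\big).$$

*Proof.* We use standard properties of sub-Gaussian and sub-exponential norms [22, Chapter 2].

First, $|W_s-d_s|\le|\bar Y_s-d_s|+B2^{-N_s}\le3B$. If $N_s\ge\lambda_s/2$, then $2^{-N_s}\le\lambda_s^{-1/2}$. For $x\ge1$, Hoeffding's inequality therefore gives
$$\mathbb P\big(|W_s-d_s|>2Bx/\sqrt{\lambda_s}\big)\le e^{-\lambda_s/8}+2e^{-x^2/4}.$$
The event is empty unless $\lambda_s>4x^2/9$, so its probability is at most $3e^{-x^2/18}$. Thus the centered variable $\zeta_s=W_s-\psi(\lambda_s)d_s$ has sub-Gaussian norm at most $CB\min\{1,\lambda_s^{-1/2}\}$.

Now decompose
$$\hat Z-Z=\sum_s\lambda_sd_s\zeta_s+\sum_s(U_s-\lambda_sd_s)W_s.$$
By (7), the first sum has squared sub-Gaussian norm at most $CB^2\sum_s\lambda_s\min\{\lambda_s,1\}d_s^2\le CB^2Z$. Its absolute value is at most $CB\sqrt{Z\tau}$, except with probability $2e^{-\tau}$.

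The variables $\lambda_s\zeta_s^2$ are independent, with sub-exponential norms at most $CB^2\min\{\lambda_s,1\}$. By Bernstein's inequality, except with probability $e^{-\tau}$,
$$v:=\sum_s\lambda_sW_s^2\le2Z+2\sum_s\lambda_s\zeta_s^2\le2Z+CB^2(\min\{n,S\}+\tau).$$

Given the $W_s$, the second sum is a centered compound Poisson variable with jumps of size at most $2B$. Its log moment generating function at $a$ is at most $a^2v$ for $|a|\le1/(2B)$. So its absolute value is at most $C(\sqrt{v\tau}+B\tau)$, except with probability $2e^{-\tau}$.

Combining these bounds and using $CB\sqrt{Z\tau}\le Z/2+C^2B^2\tau/2$ proves the lemma. ∎

### C.2 Proof of Proposition 3.2

From now on, constants may depend on $A$, $H$ and $m$.

**Parameters.** Write $\ell=\ell(\Delta)$ and $\chi=\epsilon^6S/(\Delta^2L)$, so that $\ell=\log(e+\chi)$. For a large constant $C_1$, set
$$n=\frac{C_1\Phi(\Delta,\epsilon)}{\Delta},\qquad D=1+\frac\ell{16},\qquad\vartheta=\min\Big\{1,\frac{Dn}S\Big\},\qquad b=\eta^2\Delta^2n\vartheta.$$
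We first show that
$$y:=\frac{\Delta^2n\min\{1,n/S\}}{\sqrt{\min\{n,S\}L}+L}\ \ge\ \frac{C_1}2\max\{1,\chi^{1/2}\ell^{-3/2}\}.\tag{8}$$

If $n<S$, then $n\ge L$ gives $y\ge\Delta^2n^{3/2}/(2S\sqrt L)$. The second and third terms of $\Phi$ now give the two bounds in (8).

If $n\ge S$, the first term of $\Phi$ gives $y\ge C_1$, which suffices when $\chi\le1$. When $\chi>1$ we have $S>L$. The third term and $\epsilon\le\Delta$ then give $y\ge C_1\epsilon^2\sqrt{S/L}/(2\ell)\ge C_1\chi^{1/2}/(2\ell)$. This proves (8).

Finally, $B^2=e^4(e+\chi)^{1/4}$ is at most an absolute constant times the maximum in (8). Therefore
$$B^2\big(\sqrt{\min\{n,S\}L}+L\big)\le Cb/C_1,\tag{9}$$
where $C$ does not depend on $C_1$.

**Candidates.** A *candidate* is a pair $(X,\pi)$, where $X$ is a set of at most $m$ states and $\pi$ is a policy that takes the lowest-numbered available action outside $X$. There are at most $(HSA+1)^m$ candidates.

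Let $w(s)$ be the probability that a rollout from $x$ visits $s$. Below, sums over states include only those with $\kappa(s)>\kappa(x)$ and $w(s)>0$. For a rollout that visits $s$ in layer $h$, and for $a\in\mathcal A(s)$, define
$$Y=\frac{|\mathcal A(s)|}{A^H}\big(\mathbf 1\{A_h=a\}-\mathbf 1\{A_h=\pi(s)\}\big)\Big(\prod_{l>h}|\mathcal A(S_l)|\,\mathbf 1\{A_l=\pi(S_l)\}\Big)\sum_{l\ge h}R_l.$$
Then $Y\in[-1,1]$, and its mean given the visit is
$$d(s,a)=A^{-H}\big(Q^\pi(s,a)-V^\pi(s)\big).$$
For $a\notin\mathcal A(s)$, put $Y=d(s,a)=0$.

**The procedure.** Take two batches of rollouts with independent $\mathrm{Poi}(n)$ sizes, and a third batch of size $\lceil n\rceil$. Abstain if either Poisson size exceeds $2n$, which has probability at most $2e^{-n/3}$. Thus $n_\Delta=5\lceil n\rceil$ rollouts suffice.

Fix a candidate, a layer $h>\kappa(x)$ and an action $a$. By Poisson splitting, the values of $Y$ in the first two batches form samples as in Lemma C.1, with $\lambda_s=nw(s)$. Compute the resulting estimate $\hat Z_{h,a}$ of
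$$Z_{h,a}=\sum_{s\notin X:\ \kappa(s)=h}nw(s)\,\psi(nw(s))\,d(s,a)^2.$$
This does not require knowing $w$.

From the third batch, estimate $w(s)d(s,a)$ for each $s\in X$ by averaging $Y\cdot\mathbf 1\{s\text{ is visited}\}$. Also estimate each $Q^\pi(x,a)$ by the average importance-weighted return, whose terms lie in $[0,A^H]$.

Accept a candidate if every $\hat Z_{h,a}$ is at most $3b$ and every estimate of $w(s)d(s,a)$ with $s\in X$ is at most $2\eta\Delta$. Return the estimates of $Q^\pi(x,\cdot)$ for any accepted candidate. Abstain if there is none.

**The good event.** Since $S\le K$, the logarithm of the number of statistics is $O(L)$. Apply Lemma C.1 with $\tau$ a large multiple of $L$, and apply Hoeffding's inequality to the third batch. Recall (9) and $n\ge C_1L/\Delta^2$. For large $C_1$, the following hold for all candidates with probability at least $1-K^{-4}$:

- neither Poisson size exceeds $2n$;
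- $|\hat Z_{h,a}-Z_{h,a}|\le Z_{h,a}/2+b$ for all $h$ and $a$;
- all estimates from the third batch have error at most $\eta\Delta$.

**Soundness.** An accepted candidate has $Z_{h,a}\le8b$. By (7), $\psi(nw)\ge\frac\vartheta4\min\{1,Sw\}$. Summing over the states of layer $h$ outside $X$, we obtain
$$\sum_sw(s)\min\{1,Sw(s)\}\,d(s,a)^2\le32\eta^2\Delta^2,$$
$$\sum_s\frac{w(s)}{\min\{1,Sw(s)\}}=\sum_s\max\Big\{w(s),\frac1S\Big\}\le2.$$
Cauchy–Schwarz gives $\sum_sw(s)|d(s,a)|\le8\eta\Delta$. For $s\in X$, acceptance gives $w(s)d(s,a)\le3\eta\Delta$. Over all later layers, therefore,
$$\sum_sw(s)\max_ad(s,a)\le(8AH+3m)\eta\Delta.$$
Each term of this sum is nonnegative, because $d(s,\pi(s))=0$.

Starting from $x$, any policy reaches $s$ with probability at most $A^Hw(s)$. Identity (2) now gives
$$0\le Q^*(x,a)-Q^\pi(x,a)\le A^{2H}(8AH+3m)\eta\Delta=\Delta/2.$$
The estimation error adds at most $\eta\Delta\le\Delta/2$.

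**Completeness.** Let $X$ be the set of states that have a gap above $\epsilon$, and consider the candidate that acts optimally on $X$. Every action of $\pi$ has gap at most $\epsilon$. Hence $V^*-V^\pi$ and $Q^*-Q^\pi$ take values in $[0,H\epsilon]$. We also have
$$Q^\pi-V^\pi=-\mathrm{gap}+(V^*-V^\pi)-(Q^*-Q^\pi).$$
Since $A^H\ge H+1$, it follows that $|d|\le\epsilon$ outside $X$ and $d\le\epsilon$ on $X$.

For $C_1\ge16/\eta^2$,
$$\frac{Dn}S\ge\frac{C_1\epsilon^2}{16\Delta^2}\ge\frac{\epsilon^2}{\eta^2\Delta^2}.$$
Together with $\epsilon\le\eta\Delta$, this gives $Z_{h,a}\le n\epsilon^2\le b$, and so $\hat Z_{h,a}\le3b$. The estimates on $X$ are at most $\epsilon+\eta\Delta\le2\eta\Delta$. The candidate is accepted. ∎

### C.3 Proof of Theorem 3.1

Every level satisfies $\Delta_j>c/12$, so $\epsilon\le\eta\Delta_j$ and Proposition 3.2 applies.

We first record that
$$\sum_{j\le J}\Delta_jn_{\Delta_j}\le C\sum_{j\le J}\Phi(\Delta_j,\epsilon)\le C\,\Phi(c,\epsilon).\tag{10}$$
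The first two terms of (1) give geometric series. For the third term, use
$$\ell(c)\le\ell(\Delta_j)\big(1+2\log\max\{1,\Delta_j/c\}\big),$$
which again gives a convergent series. It follows from (10) that $N_{\max}\le C\Phi(c,\epsilon)/c$.

**All calls are correct.** Condition on the history at the start of a phase. The episodes of that phase are an initial segment of an infinite i.i.d. sequence. In this sequence, the remainders of the episodes that visit $x$ are i.i.d. rollouts from $x$ in the MDP restricted to the active sets.

There are at most $K$ phases, $HS$ states and $J+1\le CK$ levels. By a union bound, every call satisfies the conclusions of Proposition 3.2, except with probability $C/K$. The exceptional event contributes $O(1)$ to the expected sum of gaps. We work on its complement.

By induction over the phases, no optimal action is removed, and so the restricted MDP has the same optimal values as the original. Indeed, by soundness, an action removed at level $j$ has gap above $\Delta_j$. Likewise, if a call at level $j$ returns estimates, every action it keeps has gap at most $5\Delta_j$.

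**Arbitrary MDPs.** Before the switch to $\mathsf B$, an episode that visits no undecided state takes only optimal actions. At most $N_{\max}+1$ other episodes occur before the switch. After the switch, the expected regret is at most that of $\mathsf B$ over $K$ episodes. This proves part 2.

**MDPs in $\mathcal C(m,c,\epsilon)$.** By completeness, no call abstains. Off-path gaps are at most $\epsilon<\Delta_J$, so actions are removed only at on-path states. There are therefore at most $mA$ phases.

Since $5\Delta_J<c$, an undecided on-path state removes an action at level $J$ at the latest. It is thus visited at most $\sum_jn_{\Delta_j}$ times in a phase. The first undecided state of an episode is reached by optimal actions, and so is on-path. At most $mA\cdot m\sum_jn_{\Delta_j}=N_{\max}$ episodes therefore visit an undecided state, and the algorithm never switches to $\mathsf B$.

While an on-path state collects rollouts for level $j$, all its active actions have gap at most $10\Delta_j$. For $j=0$ this is trivial, and for $j\ge1$ the actions were kept at level $j-1$. The gaps incurred at on-path states thus total at most
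$$m^2A\sum_{j\le J}10\,\Delta_jn_{\Delta_j}\le C\,\Phi(c,\epsilon),$$
by (10).

Finally, an episode reaches an off-path state only after incurring a gap of at least $c$ at an on-path state. Its off-path gaps sum to at most $H\epsilon\le c$. They at most double the total, which proves part 1. ∎
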